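# Tight Bounds for Preserving Effective Resistance without Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a sparse subgraph, with no reweighting, can preserve the effective resistances of a connected, simple, unweighted graph. Every such graph on $n$ nodes has a subgraph with at most $kn$ edges in which no resistance grows by more than an additive $O(n/k^3+1/k)$. Examples show that this is optimal up to a constant factor for $1\le k\le n/32$. Additive error 1 therefore takes $\Theta(n^{4/3})$ edges in the worst case.

The question arises from work of Ahn, Guha and McGregor (APPROX 2013), who showed that connectivity $k$ forces resistance $O(n/k^{3/2})$ and built a streaming algorithm from sparse connectivity certificates. We show that their certificates have error $O(n/k^2)$, and that they are optimal among one-pass algorithms up to polylogarithmic factors. In particular, finding a subgraph with error 1 in one pass takes $\Omega(n^{3/2})$ bits, even for one known pair of nodes in a randomly ordered insertion-only stream. With two passes over an insertion-only stream, $O(n^{4/3}\operatorname{polylog} n)$ bits suffice.

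## 1 Introduction

We study the trade-off between the size of a subgraph and the resistance that it adds. Throughout, $G=(V,E)$ is a connected, simple graph on $n$ nodes whose edges are unit resistors, and $R_G(s,t)$ is the effective resistance between $s$ and $t$. The *error* of a spanning subgraph $S$, whose edges are also unit resistors, is

$$\max_{s,t}\ \big(R_S(s,t)-R_G(s,t)\big).$$

We prove that for $1\le k\le n/32$, the least error attainable with $kn$ edges is, in the worst case over $G$,

$$\Theta\!\left(n/k^3+1/k\right).$$

Ahn, Guha and McGregor [3] proved that an edge of connectivity $k$ has resistance $O(n/k^{3/2})$. They combined this with *$k$-skeletons*: subgraphs that keep, in every cut, either all the edges or at least $k$ of them. Such a subgraph can be found in a stream with $\tilde O(kn)$ bits, where $\tilde O$ hides polylogarithmic factors. Taking $k\approx n^{2/3}$ gave them spectral sparsifiers in $\tilde O(n^{5/3})$ space.

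Kapralov et al. [12] have since reduced the space for spectral sparsification to near-linear, so that problem leaves no polynomial gap. We ask instead how far the control of resistance by skeletons can be improved. The exponent $3/2$ can be raised to 2 in one pass and to 3 in general, and no further in either case.

| Choice of subgraph | Worst-case error | Budget $kn$ for error 1 |
|---|---|---|
| An arbitrary $k$-skeleton, $k\le n^{2/3}$ | $\Theta(n/k^{3/2})$ | $n^{5/3}$ |
| Best one-pass algorithm with $\tilde O(kn)$ bits, $k\le n/\operatorname{polylog} n$ | $\tilde\Theta(n/k^2)$ | $n^{3/2}$ |
| Best subgraph with $kn$ edges, $k\le n/32$ | $\Theta(n/k^3+1/k)$ | $n^{4/3}$ |

The examples for the last row are elementary. Most of the work lies in proving that no graph is worse.

**Resistance Sparsifiers and Spanners.** Spectral sparsifiers [6] and resistance sparsifiers [8, 10] preserve resistances multiplicatively by changing the weights of the remaining edges. An unweighted subgraph of error $\beta$ gives a different guarantee: each of its unit electrical flows is within Euclidean distance $\sqrt\beta$ of the corresponding flow in $G$. Chan et al. [7] also study unweighted subgraphs, but for one pair of nodes, and they compare with the best subgraph of a given size.

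Our subgraphs are the resistance analogue of additive spanners. For shortest paths, the exponent for constant additive error is also $4/3$ [1, 5], although we know of no reduction between the two problems. We are not aware of earlier work on the resistance version.

**Graph Streams.** The closest improvement of [3] is due to Kapralov, Mousavifar, Musco, Musco and Nouri [13]. They observed that a minimum degree sharpens the bound on a single edge. This gave an $\tilde O(n^{3/2})$-space sparsification algorithm, a bound they describe as a barrier for methods based on connectivity. Our analysis of skeletons uses their observation and controls all the omitted edges together.

For subgraphs of error $\beta$, with $1/n\le\beta\le 10^{-8}n$, we prove that *every* one-pass algorithm needs $\Omega(n^{3/2}\beta^{-1/2})$ bits. We also show that a second pass removes this barrier in insertion-only streams. Space means the number of bits retained from one stream item to the next, and the output is computed from the final memory state.

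## 2 Subgraph Size vs. Resistance Error

We first find $O(kn)$ edges outside of which every unit electrical flow has little energy. We then delete a constant fraction of the other edges and repeat. Two standard facts are used throughout.

1. Let $f$ be the unit electrical $s$-$t$ flow in $G$. Since $f$ is orthogonal to all circulations,
$$R_S(s,t)-R_G(s,t)=\min_g\|g-f\|_2^2\ \ge\ \sum_{e\notin S}f_e^2, \tag{1}$$
where $g$ ranges over the unit $s$-$t$ flows in $S$.

2. Let $L$ be the Laplacian of a network with conductances $c$, and let $L\phi$ be a difference of two probability vectors. Summing $L\phi$ over $\{\phi>\theta\}$ shows that at most one unit of current crosses any level $\theta$:
$$\sum_{w,u:\ \phi_w>\theta\ge\phi_u}c_{wu}(\phi_w-\phi_u)\le 1. \tag{2}$$

**The network on high-degree nodes.** Fix a real $k\ge1$. Let $d_u$ be the degree of $u$ in $G$, and let $U=\{u:d_u\ge k\}$. Fewer than $kn$ edges meet $V\setminus U$. If $|U|\le1$ these are all the edges, and we can simply keep them, so assume $|U|\ge2$.

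For $x\in V$, let $h_x$ be the distribution of the first node of $U$ visited by a random walk from $x$. In particular, $h_x=\mathbf 1_x$ for $x\in U$. For $u,v\in U$ put

$$c_{uv}=\sum_{x\sim u}h_x(v),\qquad P(u,v)=\frac{c_{uv}}{d_u},\qquad \alpha_u=\frac1k\sum_{x\in V}h_x(u).$$

With $D=\operatorname{diag}(d_u)_{u\in U}$, the matrix $L=D(I-P)$ is the Schur complement of $L_G$ onto $U$. It is the Laplacian of a connected network with symmetric conductances $c$, loops included. We have $c_{uv}\ge1$ if $uv\in E$, and $LP=P^TL$. Because $G$ is simple, each $x$ occurs at most once in the sum defining $c_{uv}$. Hence

$$P(w,u)\le\alpha_u\ \text{ for all } w,\qquad \alpha_u\ge 1/k,\qquad \sum_u\alpha_u=n/k. \tag{3}$$

Write $P_u$ for the distribution $P(u,\cdot)$, and $\|x\|_{L^+}^2=x^TL^+x$. Define

$$\delta_{uv}=\|P_u-P_v\|_{L^+}^2,\qquad \pi_u=\sum_v c_{uv}\delta_{uv}.$$

Thus $\delta_{uv}$ is the resistance between $u$ and $v$ after both are spread out by one step of the walk. Separating this first step is a known device for estimating resistances; see [15]. The next lemma belongs to the family of Foster's identities [11].

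**Lemma 1.** $\sum_{\{u,v\}}c_{uv}\delta_{uv}\le n/k$.

*Proof.* The sum equals
$$\operatorname{tr}(LPL^+P^T)=\operatorname{tr}(P^TLL^+P^T)=\operatorname{tr}(P^2)-1,$$
since $LL^+$ is the projection orthogonal to the constants. By (3), $\operatorname{tr}(P^2)=\sum_{u,w}P(u,w)P(w,u)\le\sum_u\alpha_u$. □

Now fix $s,t\in V$. Let $f$ be the unit electrical $s$-$t$ flow, and let $\psi$ be its potential restricted to $U$. Eliminating $V\setminus U$ gives $L\psi=b$, where $b=h_s-h_t$. Put $\phi=P\psi=\psi-D^{-1}b$. For each edge $uv$ inside $U$,

$$f_{uv}=\phi_u-\phi_v+\frac{b_u}{d_u}-\frac{b_v}{d_v},\qquad\text{where }\sum_u b_u^2\le2. \tag{4}$$

Moreover, $L\phi=P^Th_s-P^Th_t$. So (2) holds for $\phi$, and $|(L\phi)_u|\le\alpha_u$ by (3). Define

$$F_u(\theta)=P_u(\{\phi\le\theta\}),\qquad \sigma_u=\sum_wP(u,w)\,|\phi_w-\phi_u|.$$

**Lemma 2.** *For all $u,v\in U$,*
$$\int(F_u-F_v)^2\,d\theta\le\delta_{uv}\qquad\text{and}\qquad|\phi_u-\phi_v|\le3(\sigma_u+\sigma_v+\delta_{uv}).$$

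*Proof.* Let $g=F_v-F_u$ and $x_w=\int_{-\infty}^{\phi_w}g$. Then $(P_u-P_v)^Tx=\int g^2$. By Cauchy–Schwarz and (2),

$$x^TLx\le\sum_{\phi_w>\phi_z}c_{wz}(\phi_w-\phi_z)\int_{\phi_z}^{\phi_w}g^2\le\int g^2.$$

A second use of Cauchy–Schwarz gives $(\int g^2)^2\le\delta_{uv}\,x^TLx$, which proves the first claim.

Let $H_u$ be the indicator function of $[\phi_u,\infty)$. Then $\int(H_u-F_u)^2\le\int|H_u-F_u|=\sigma_u$ and $\int(H_u-H_v)^2=|\phi_u-\phi_v|$. The triangle inequality in $L^2$ gives the second claim. □

It remains to bound $\sigma$ by quantities that do not depend on $s$ and $t$. Let $y_u=(\alpha_u+\pi_u)/d_u$ and $\rho=2^{-10}$. Call $u$ *extreme for $w$* if $P_w(\{\phi\le\phi_u\})<\rho$ or $P_w(\{\phi\ge\phi_u\})<\rho$. Let $K(u,w)=P(u,w)$ if $u$ is extreme for $w$, and $K(u,w)=0$ otherwise.

**Lemma 3.** *For every $u\in U$:*

*(a) $\sigma_u\le2^{12}y_u+8(K\sigma)_u$;*

*(b) $d_u\sigma_u=O(\pi_u+\alpha_u\log n)$.*

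*Proof.* Exchanging $s$ and $t$ negates $\phi$ and changes neither claim. We may therefore assume $F_u(\phi_u)\ge1/2$. Put $\Delta_w=\phi_w-\phi_u$, and let $\operatorname{in}(u)=\sum_{\Delta_w>0}c_{uw}\Delta_w$ be the current entering $u$. Then

$$d_u\sigma_u=2\operatorname{in}(u)+(L\phi)_u\le2\operatorname{in}(u)+\alpha_u.$$

From now on consider only nodes $w$ with $\Delta_w>0$. By (3), $c_{uw}\le\alpha_ud_w$. Let $\tau_w$ be the least $\theta$ with $F_w(\theta)\ge1/4$. On $[\phi_u,\tau_w)$ we have $F_u-F_w\ge1/4$. Lemma 2 and Markov's inequality give, respectively,

$$\tau_w-\phi_u\le16\delta_{uw},\qquad \phi_w-\tau_w\le4\sigma_w. \tag{5}$$

(a) A node $w$ with $F_w(\phi_u)\ge\rho$ sends current at least $\rho d_w\Delta_w$ across level $\phi_u$. By (2), these nodes contribute at most $\alpha_u/\rho$ to $\operatorname{in}(u)$. For every other $w$, the node $u$ is extreme, and $\Delta_w\le16\delta_{uw}+4\sigma_w$ by (5). Thus
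$$\operatorname{in}(u)\le\alpha_u/\rho+16\pi_u+4d_u(K\sigma)_u,$$
and (a) follows.

(b) Nodes with $\Delta_w\le64\delta_{uw}$ contribute at most $64\pi_u$. Nodes with $\Delta_w\le n^{-2}$ contribute at most $1/n\le\alpha_u$. Since $\Delta_w\le n$, the remaining nodes fall into $O(\log n)$ ranges $\ell<\Delta_w\le2\ell$.

In such a range, (5) gives $\tau_w\le\phi_u+\ell/2$. So $w$ sends current at least $d_w\ell/8$ across level $\phi_u+\ell/2$. By (2), the degrees in the range sum to at most $8/\ell$, and the range contributes at most $16\alpha_u$. □

**Theorem 1.** *For every connected, simple, unweighted graph and every $k\ge1$, there is a set $B$ of at most $8kn$ edges such that every unit electrical flow $f$ between two nodes satisfies*
$$\sum_{e\notin B}f_e^2=O(n/k^3+1/k).$$

*Proof.* For a nonnegative vector $x$ on $U$, write $|x|=\sum_ud_ux_u$. Lemma 1 and (3) give $|y|\le3n/k$. Symmetry of $c$ gives $|Px|=|x|$. The nodes that are extreme for $w$ have total $P_w$-mass at most $2\rho$, so symmetry also gives $|Kx|\le2\rho|x|$.

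Call $u\in U$ *good* if $(P^jy)_u\le2^j/k^2$ for all $j\ge0$, and *bad* otherwise. By Markov's inequality, the bad nodes have total degree at most $\sum_j3kn2^{-j}=6kn$. Let $B$ consist of:

- the edges that meet $V\setminus U$;
- the edges that meet a bad node;
- the edges $uv$ inside $U$ with $\delta_{uv}>1/k^2$.

By Lemma 1, there are at most $kn$ edges of the last kind. So $|B|\le8kn$, and $B$ does not depend on $s,t$.

Fix $s,t$. Since $16\rho<1$, iterating Lemma 3(a) gives the coordinatewise bound
$$\sigma\le2^{12}\sum_{j\ge0}8^jK^jy.$$
At a good node, $(K^jy)_u\le(P^jy)_u\le2^j/k^2$. Therefore

$$\sum_{u\text{ good}}d_u(K^jy)_u^2\le\frac{2^j}{k^2}\,(2\rho)^j\,\frac{3n}{k}=16^{-2j}\,\frac{3n}{k^3}.$$

As $\sum_j8^j16^{-j}=2$, Minkowski's inequality gives $\sum_{u\text{ good}}d_u\sigma_u^2=O(n/k^3)$. Lemma 1 gives $\sum_{uv\in E\setminus B}\delta_{uv}^2\le n/k^3$. By (4) and Lemma 2,

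$$\sum_{e\notin B}f_e^2=O\Big(\sum_{u\text{ good}}d_u\sigma_u^2+\sum_{uv\in E\setminus B}\delta_{uv}^2+\sum_u\frac{b_u^2}{d_u}\Big)=O(n/k^3+1/k).\qquad\square$$

The set $B$ can be found in polynomial time. Indeed, $y_u\le3n/k^2$ for all $u$, so only the values $j\le\lg(3n)$ need to be checked.

Deleting all the edges outside $B$ might disconnect the graph. We choose a safe portion of them with the upper barrier of Batson, Spielman and Srivastava.

**Lemma 4.** *Given a set of $N\ge16n$ edges of $G$, one can find in polynomial time a subset $T$ with $|T|=\lfloor N/16\rfloor$ and $L_T\preceq\frac12L_G$.*

*Proof.* Write $\Phi^a(M)=\operatorname{tr}(aI-M)^{-1}$. We use the following fact [6, Lemma 3.3 and the proof of Lemma 3.5]. Suppose $\sum_ev_ev_e^T=I$, $M\prec aI$ and $\eta>0$. Then all but at most $1/\eta+\Phi^a(M)$ indices $e$ satisfy
$$M+v_ev_e^T\prec(a+\eta)I\qquad\text{and}\qquad\Phi^{a+\eta}(M+v_ev_e^T)\le\Phi^a(M).$$

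For $e=xy$, take $v_e=L_G^{+/2}(\mathbf 1_x-\mathbf 1_y)$, working orthogonally to the constants. Start with $M=0$ and $a=1/4$, and let $\eta=4/N$. At each step at most $N/4+4n\le N/2$ edges are excluded, so an unused edge of the given set can be added. After $\lfloor N/16\rfloor$ steps, $a\le1/2$. □

**Corollary 1.** *For every $k\ge1$, every connected, simple, unweighted graph has a subgraph with at most $kn$ edges and error $O(n/k^3+1/k)$. It can be found in deterministic polynomial time.*

*Proof.* For $k<32$ a spanning tree suffices. Otherwise, suppose the current graph $G'$ has $m>kn$ edges. Apply Theorem 1 to $G'$ with parameter $m/(16n)$. At least $m/2\ge16n$ edges lie outside $B$. Lemma 4 selects a set $T$ of at least $m/64$ of them, which we delete.

The matrix $M=L_{G'}^{+/2}L_TL_{G'}^{+/2}$ satisfies $0\preceq M\preceq I/2$. So the graph stays connected, and $(I-M)^{-1}\preceq I+2M$. Each resistance therefore grows by at most
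$$2\sum_{e\in T}f_e^2=O(n^4/m^3+n/m),$$
where $f$ is the corresponding flow in $G'$. Repeat until $m\le kn$. Since $m$ decreases geometrically, the increases sum to $O(n/k^3+1/k)$. □

### 2.1 Two Tight Examples

Let $1\le k\le n/32$ be an integer, and let $S$ have at most $kn$ edges.

The first example is the layered graph of [3], with equal widths and without the edge $st$. Take $\ell=\lfloor(n-2)/w\rfloor$ layers of $w=4k$ nodes each, and join consecutive layers completely. Join $s$ to the first layer and $t$ to the last. Attach any leftover nodes to $s$ as leaves.

There are $(\ell-1)w^2\ge nw/2=2kn$ edges between layers. By symmetry, each carries current $1/w^2$. At least $kn$ of them are missing from $S$, so by (1) the error is at least $kn/w^4=n/(256k^3)$.

The second example is the complete graph, in which every resistance is $2/n$. Some node has degree at most $2k$ in $S$, and its resistance to any other node is at least $1/(2k)$. The error is thus at least $1/(4k)$.

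Both terms in Corollary 1 are therefore necessary. Equivalently, for every $\beta\ge1/n$, the worst-case number of edges needed for error $\beta$ is

$$\Theta\big(n+n/\beta+n^{4/3}\beta^{-1/3}\big).$$

## 3 Finding the Subgraph in a Stream

The skeletons used in [3] have a particular form. A *forest $k$-skeleton* is a union $T_1\cup\dots\cup T_k$, where $T_i$ is a maximal spanning forest of $G-T_1-\dots-T_{i-1}$. One can be computed with high probability in one pass over a stream of insertions and deletions, using $\tilde O(kn)$ bits [2]. We bound its error by counting nodes near each potential level, as in the sweep arguments of [4].

**Theorem 2.** *In a connected, simple, unweighted graph, every $k$-skeleton has error at most $4n/k^{3/2}$. Every forest $k$-skeleton has error at most $80n/k^2$.*

*Proof.* Let $\psi$ be the potential of the unit $s$-$t$ current in the skeleton $S$, with $\psi_t=0$ and $\psi_s=R=R_S(s,t)$. Let $J\subseteq[0,R]$ be the set of levels crossed by an omitted edge, and let $|J|$ be its length. Let $x_v$ be the length of $[0,\psi_v]\setminus J$.

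Omitted edges have no energy under $x$, and (2) gives $x^TL_Sx\le R-|J|$. Hence
$$R_G(s,t)\ge2(x_s-x_t)-x^TL_Gx\ge R-|J|.$$
It suffices to bound $|J|$. If every $\theta\in J$ has at least $a$ nodes with potential within $r$ of $\theta$, then integrating over $\theta$ gives $|J|\le2rn/a$.

Fix $\theta\in J$. A $k$-skeleton has at least $k$ edges crossing $\theta$. By (2), at least $k/2$ of them have potential drop at most $2/k$. As $G$ is simple, these edges span at least $\sqrt k$ nodes. This gives the first bound.

In a forest skeleton, the ends of an omitted edge are connected in every $T_i$, so every $T_i$ crosses $\theta$. By (2), some $T_i$ with $i>k/2$ has a crossing edge with drop at most $2/k$. An end $v$ of this edge meets each of $T_1,\dots,T_i$, so it has more than $k/2$ neighbors in $S$. The absolute currents at $v$ sum to at most 2. Hence at least $k/4$ of these neighbors are within $8/k$ of $\psi_v$, and so within $10/k$ of $\theta$. This gives the second bound. □

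The first bound is tight up to a constant for $k\le n^{2/3}$. In the example of [3, Section 2.1], the edge $st$ has connectivity $k+1$, so removing it leaves a $k$-skeleton. The $s$-$t$ resistance then rises from $r/(1+r)$ to $r$, where $r=\Theta(n/k^{3/2})$.

The second bound gives error $\beta\le n$ in one pass with $\tilde O(n^{3/2}\beta^{-1/2})$ bits, even with deletions.

### 3.1 A One-Pass Lower Bound

The hard instance is a chain of dense blocks. Only the edges at one entry node of each block need to be kept in full. However, the entry node may be revealed after most of those edges have passed.

**Theorem 3.** *Let $n$ be sufficiently large, let $1/n\le\beta\le10^{-8}n$, and fix nodes $s,t$. Suppose an algorithm reads the edges of any connected simple graph $G$ once, in uniformly random order. Suppose that with probability at least $2/3$ it then outputs a subgraph $S\subseteq G$ with $R_S(s,t)\le R_G(s,t)+\beta$. Then it uses $\Omega(n^{3/2}\beta^{-1/2})$ bits.*

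*Proof.* Put $k=\lfloor10^{-4}\sqrt{n/\beta}\rfloor$ and $\ell=\lfloor(n-1)/(4k+1)\rfloor$. Then $k\ge1$, $\ell\ge n/(10k)\ge1000$, and $\beta\le\ell/(64k)$.

*The graph.* For $i=1,\dots,\ell$, block $i$ consists of sets $A_i$ and $A_i'$ of $2k$ nodes each, and a hub $v_i$ adjacent to all of $A_i'$. Independently join each $a\in A_i$ to a uniformly random $k$-subset of $A_i'$. Choose $a_i\in A_i$ uniformly, and add the bridge $v_{i-1}a_i$. Here $v_0=s$ and $v_\ell=t$. Leftover nodes are leaves at $s$.

The blocks lie in series. In $G$, block $i$ contains $k$ disjoint paths of length two from $a_i$ to $v_i$, so its resistance is at most $2/k$. Call the block *deficient* if $S$ keeps at most $k/4$ edges from $a_i$ to $A_i'$. Its resistance in $S$ is then at least $4/k$. No block loses resistance in $S$, so a correct output has at most $\beta k/2\le\ell/128$ deficient blocks.

*The order.* Give the edges independent uniform arrival times in $[0,1]$. Call an edge *late* if its time exceeds $15/16$, and *early* otherwise. Let $\Lambda$ be the set of blocks with late bridges. Call block $i$ *hard* if $i\in\Lambda$ and at most $k/8$ edges from $a_i$ to $A_i'$ are late.

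The blocks are hard independently, each with probability at least $1/32$ by Markov's inequality. By Chebyshev's inequality, at least $\ell/64$ are hard with probability at least $5/6$. In a hard block that is not deficient, a correct output has at least $k/8$ early edges from $a_i$ to $A_i'$. So, with probability at least $1/2$, the output is correct and contains at least
$$N=\ell k/1024$$
early edges of the form $a_ia'$ with $i\in\Lambda$ and $a'\in A_i'$.

*The information bound.* Let $Z$ consist of the algorithm's coins, all bridge times, the early bridges, the hub and leaf edges with their times, and the late $A_i$–$A_i'$ edges with their times. For $a\in A_i$, let $X_a$ be its set of early neighbors in $A_i'$. Let $M$ be the memory state after the early edges, and suppose it has at most $m$ bits.

Given $Z$, the sets $X_a$ are independent. If $a$ has $j$ late neighbors in $A_i'$, then $X_a$ is a uniform $(k-j)$-subset of a known $(2k-j)$-set. It therefore contains any given $r$ nodes with probability at most $2^{-r}$. Also given $Z$, the tuple $\mathbf a=(a_i)_{i\in\Lambda}$ is uniform and independent of the pair $(M,(X_a)_a)$.

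Write $X_{\mathbf a}=(X_{a_i})_{i\in\Lambda}$, and identify each $A_i$ with $\mathbb Z_{2k}$. The $2k$ simultaneous cyclic shifts of a fixed tuple select independent families of sets. Given $Z$, their mutual informations with $M$ sum to at most $m$. Averaging over tuples gives
$$I(X_{\mathbf a};M\mid Z,\mathbf a)\le m/(2k).$$

The output is a function of $(M,Z,\mathbf a)$. Consider its edges $a_ia'$, with $i\in\Lambda$ and $a'\in A_i'$, that are not listed in $Z$. Let $\mathcal E$ be the event that there are at least $N$ such edges and that each has $a'\in X_{a_i}$. We showed that $\Pr[\mathcal E]\ge1/2$. If $X_{\mathbf a}$ and $M$ were independent given $(Z,\mathbf a)$, this probability would be at most $2^{-N}$.

Data processing for relative entropy now gives $I(X_{\mathbf a};M\mid Z,\mathbf a)\ge N/2-1$. Hence $m=\Omega(\ell k^2)=\Omega(nk)$. □

### 3.2 Sampling in a Second Pass

A first pass can locate the entry nodes. The quantities $\pi_u$ play this role in a general graph.

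**Theorem 4.** *For every integer $k\ge1$, there is an algorithm that makes two passes over an insertion-only stream of a connected simple graph and uses $\tilde O(kn)$ bits. With high probability, it outputs a subgraph with $\tilde O(kn)$ edges and error $O(n\log n/k^3+1/k)$.*

We use the notation of Section 2. Write $r_e$ for the resistance in $G$ between the ends of $e$, and let $C$ be a sufficiently large constant. The first pass does four things.

1. It records the degrees and the first $k$ edges at every node. These determine $U$ and all edges meeting $V\setminus U$. They therefore determine $h$, $\alpha$ and $c'_{uv}=c_{uv}-\mathbf 1[uv\in E]$.

2. It maintains a $(1\pm\epsilon)$ spectral sparsifier $H$ of the edges seen so far, with $\epsilon=1/(2\sqrt k)$. Merge-and-reduce with [6] does this deterministically in $\tilde O(kn)$ bits [16].

3. After inserting $e$, it puts $e$ into a sample $E_1$ independently with probability $q_e$, and stores $q_e$ with it. Here $q_e$ is $\min\{1,2kR_H(e)\}$ rounded up to a power of two. Thus $q_e\ge\min\{1,kr_e\}$.

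4. It maintains $\lceil C\lg^2n\rceil$ subgraphs. Each edge goes into the first one, if any, in which its ends are at distance more than $2\lg n$. Let $Y$ be their union. This is a spanner bundle, as in [14].

Step 3 stores $O(kn\log n)$ edges with high probability, by the determinant argument of [9]. At most $n-1$ arrivals merge components. Any other arrival, with resistance $r$ just after insertion, multiplies the number of maximal spanning forests by $1/(1-r)\ge e^r$. That number never decreases and is at most $n^n$. So the resistances at arrival sum to $O(n\log n)$.

Each subgraph in Step 4 has girth greater than $2\lg n$, and hence $O(n)$ edges. The ends of an edge $e\notin Y$ are joined by a short path in every one of these subgraphs, so $R_Y(e)\le2/(C\lg n)$.

**Lemma 5.** *With high probability, the first pass determines numbers $z_{uv}$, for $u,v\in U$, such that $|\phi_u-\phi_v|\le z_{uv}$ for every choice of $s,t$. Their sum over the edges inside $U$ is $O(n\log n/k)$.*

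*Proof.* Let $\tilde L$ be the Schur complement of the final $L_H$ onto $U$. Then $(1-\epsilon)L\preceq\tilde L\preceq(1+\epsilon)L$. We have $P_u=\mathbf 1_u-L\mathbf 1_u/d_u$, so define $\tilde P_u=\mathbf 1_u-\tilde L\mathbf 1_u/d_u$. Then
$$\|P_u-\tilde P_u\|_{L^+}^2\le\epsilon^2L_{uu}/d_u^2\le1/(4kd_u).$$
Put
$$\tilde\delta_{uv}=6\|\tilde P_u-\tilde P_v\|_{\tilde L^+}^2+\frac1{kd_u}+\frac1{kd_v}.$$
The triangle inequality gives $\delta_{uv}\le\tilde\delta_{uv}=O\big(\delta_{uv}+\frac1{kd_u}+\frac1{kd_v}\big)$. By Lemma 1, $\sum_{u,v}c_{uv}\tilde\delta_{uv}=O(n/k)$.

For an edge $uv$ inside $U$, we have $\|P_u-\mathbf 1_u\|_{L^+}^2\le1/d_u\le r_{uv}$ and $\|\mathbf 1_u-\mathbf 1_v\|_{L^+}^2=r_{uv}$. Hence $\delta_{uv}\le9r_{uv}$ and $\tilde\delta_{uv}=O(r_{uv})$. Define
$$\hat\pi_u=\sum_{v\in U}c'_{uv}\tilde\delta_{uv}+\sum_{v\in U:\ uv\in E_1}\tilde\delta_{uv}/q_{uv}.$$

The values $\tilde\delta$ and $q$ are deterministic functions of the stream. So $\mathbb E\hat\pi_u=\sum_vc_{uv}\tilde\delta_{uv}\ge\pi_u$, and the nonconstant terms of $\hat\pi_u$ are independent and of size $O(1/k)$. By the Chernoff bound, with high probability every $u$ satisfies
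$$|\hat\pi_u-\mathbb E\hat\pi_u|\le\tfrac12\mathbb E\hat\pi_u+O(\log n/k).$$

Put $\hat\sigma_u=C(\hat\pi_u+\alpha_u\log n)/d_u$. Since $\alpha_u\ge1/k$, Lemma 3(b) gives $\sigma_u\le\hat\sigma_u$ for all $s,t$. Also $\sum_ud_u\hat\sigma_u=O(n\log n/k)$. By Lemma 2, we may take $z_{uv}=3(\hat\sigma_u+\hat\sigma_v+\tilde\delta_{uv})$. □

*Proof of Theorem 4.* The second pass keeps each edge $e$ independently with probability $p_e$. Set $p_e=1$ if $e\in Y$ or if $e$ meets $V\setminus U$. For every other edge, set
$$p_{uv}=\min\{1,\ k^2z_{uv}+k/d_u+k/d_v\},$$
computed from the stored data when $uv$ arrives. By Lemma 5, the resulting subgraph $S$ has $O(kn\log n+n\log^2n)$ edges with high probability.

Let $L_p$ be the Laplacian with conductances $p_e$. The matrix Chernoff bound [17] concerns independent positive semidefinite matrices of dimension at most $n$ and norm at most $r$, whose sum has mean $I$. It states that their sum is at least $I/2$ except with probability $ne^{-1/(8r)}$.

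Apply it to the edge Laplacians of $S$, normalized by $L_p$. Since $L_p\succeq L_Y$, each edge with $p_e<1$ gives a term of norm at most $2/(C\lg n)$. The deterministic terms can be split into pieces equally small. Thus $L_S\succeq L_p/2$ with high probability.

Assume this event, and fix $s,t$. By (4) and Lemma 5,

$$W:=\sum_{p_e<1}\frac{f_e^2}{p_e}\le3\sum_{p_{uv}<1}\Big(\frac{z_{uv}}{k^2}+\frac{b_u^2}{kd_u}+\frac{b_v^2}{kd_v}\Big)=O\Big(\frac{n\log n}{k^3}+\frac1k\Big).$$

Let $f'$ be the restriction of $f$ to the edges with $p_e<1$, and let $\chi$ be the demand that $f'$ routes. Let $g'$ route $\chi$ electrically in $S$. By Thomson's principle,
$$\|g'\|_2^2=\chi^TL_S^+\chi\le2\chi^TL_p^+\chi\le2W.$$
Now $f-f'+g'$ is a unit $s$-$t$ flow in $S$. Its squared distance from $f$ is at most $2\|f'\|_2^2+2\|g'\|_2^2\le6W$. The theorem follows from (1). □

## 4 Conclusions

For preserving resistances without reweighting, the forest skeletons used in [3] are optimal in one pass up to polylogarithmic factors. The best subgraphs are polynomially sparser, and two passes over an insertion-only stream come within polylogarithmic factors of their size. We leave open whether two passes suffice when edges can be deleted, and whether the subgraph of Corollary 1 can be found in near-linear time.
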